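# Highest density regions with smooth contours are easier to estimate than level sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A super-level set of a density on $\mathbb R^d$, $d\ge2$, can be specified by its level or by its probability content. The second problem, estimation of a highest density region, is usually regarded as the more difficult one. We show that it can be polynomially easier. Suppose that near the boundary of the set the density is an arbitrary increasing function of an $s$-smooth function without critical points, and that it satisfies a uniform margin condition with exponent $1/\alpha$. The density need not be continuous. For every $s>1$ and $\alpha\ge1$, the minimax symmetric difference risk for the highest density region has exact order $n^{-s/(2s+d+2\alpha-2)}$. For $\alpha=1$ this is the rate previously known for $s$-smooth *densities*. If the same set is specified by its level, no estimator beats $n^{-1/(2\alpha+1)}$, however smooth the contours are. We attain the optimal rate by comparing kernel averages taken along curved surfaces, with a bandwidth selector that adapts to $s$ and $\alpha$ at no logarithmic cost. For $\alpha=1$, plug-in kernel estimators cannot beat $n^{-1/(d+2)}$, whatever the order of the kernel, the deterministic bandwidth matrix and the threshold.

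## 1 Introduction

The regions where a density is high serve as prediction regions, as Bayesian credible regions, as acceptance regions in novelty detection, and as clusters. Let $X_1,\dots,X_n$ be i.i.d. from a distribution $P$ with density $f$ on $\mathbb R^d$, and write
$$\mathcal L(c):=\{x:f(x)\ge c\}.$$
In *level set (LS) estimation* the number $c$ is given. In *highest density region (HDR) estimation* one is given $\tau\in(0,1)$, and the target is $\mathcal L(f_\tau)$, where $f_\tau:=\inf\{y>0:P(\mathcal L(y))\le1-\tau\}$. The standard solution to both problems thresholds a kernel density estimator (KDE)
$$\hat f_{n,H}(x):=\frac1{n|H|^{1/2}}\sum_{i=1}^nK\big(H^{-1/2}(x-X_i)\big)$$
at $c$ or at an estimate of $f_\tau$.

The symmetric difference error of this estimator was studied by Cadre (2006), Mason and Polonik (2009), and Cadre, Pelletier and Pudlo (2013). Bandwidths tailored to it were developed by Samworth and Wand (2010) for $d=1$, and by Doss and Weng (2018) and Qiao (2020) in higher dimensions. Doss and Weng stress that LS and HDR estimation are distinct statistical problems, and that the unknown level makes the second more complicated. Their two risk expansions nevertheless have the same order, which is the order of the error in estimating $f$ itself. This leaves open whether the distinction can affect the rate of convergence, and in which direction.

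Existing minimax theory follows two routes. The first assumes that the density is smooth. For an $s$-smooth density that crosses the level linearly the rate is $n^{-s/(2s+d)}$; see Rigollet and Vert (2009) for LS's and, up to logarithms, Lei, Robins and Wasserman (2013) for HDR's. Ohn (2026) gives a recent minimax theory of this type for conditional HDR's. The second route constrains only the target set (Hartigan, 1987; Polonik, 1995; Tsybakov, 1997; Scott and Nowak, 2006). For an $s$-smooth boundary and a linear crossing, Tsybakov's rate is $n^{-s/(3s+d-1)}$, which is always slower than $n^{-1/3}$.

In this paper we assume that the family of contours near the boundary is smooth, and we assume no smoothness of the heights attached to them. That is, $f=g\circ\varphi$ near the boundary, with $\varphi$ smooth and $g$ merely increasing. This covers smooth densities with nonzero gradient, elliptical densities with rough decreasing generators, and increasing transformations of either. The main simulation example of Doss and Weng, a sharply peaked scale mixture of normals, shows why the separation is natural: its contours are ellipses, and all of its difficulty lies in $g$.

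We find that HDR's can be estimated at the smooth-density rate $n^{-s/(2s+d)}$ whenever the slope of $g$ is bounded below. LS's cannot be estimated faster than $n^{-1/3}$ under the same assumptions. For $d=2$ and $s=6$, for example, the minimax rates are $n^{-3/7}$ for the HDR and $n^{-1/3}$ for the LS, while the KDE achieves at best $n^{-1/4}$. The reason is that an HDR requires only the *order* in which $f$ ranks points, together with one probability. An LS also requires the point where a rough monotone function crosses $c$.

The view of HDR estimation as a ranking problem is developed by Clémençon and Thomas (2018), and the use of ranks to eliminate a monotone link goes back to Han (1987) for linear indices. The closest model is that of Juditsky, Lepski and Tsybakov (2009), who estimate a composite function $g\circ\varphi$ in white noise. For Lipschitz $g$ their sup-norm lower bound has exponent $s/(3s+d-1)$, so our rate is faster than the best uniform rate for the function itself. We know of no earlier result in which HDR's have a faster minimax rate than LS's over the same class.

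Section 2 states the minimax results. Section 3 describes the estimator and its bandwidth selector, and Section 4 discusses limitations. The main proofs are in Appendix A. Auxiliary results are in Appendix B, and intermediate lemmas are proved in Appendix C.

## 2 Minimax risk results

### 2.1 Notation

We write $\lambda$ for Lebesgue measure, $\Delta$ for symmetric difference, $e_1,\dots,e_d$ for the coordinate vectors, and $\Omega:=[0,1)^d$. For a measure $P$ and a function $k$, let $Pk:=\int k\,dP$. For $s>1$, the norm $\|\cdot\|_{C^s}$ bounds all derivatives of order at most $\lceil s\rceil-1$, and the Hölder constants of exponent $s-\lceil s\rceil+1$ of the highest ones.

The estimator will use an integer $p\ge1$ and the constant $\Lambda$ below. The letter $C$ denotes constants depending only on $d,p,\Lambda$. Constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on all fixed parameters. Asymptotic statements are uniform over the densities and bandwidths under consideration.

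### 2.2 Assumptions

Fix $\Lambda\ge1$ and $a,\kappa,L>0$.

**Assumption D1.** The density satisfies $f\le\Lambda$. There are a *contour function* $\varphi\in C^1(\mathbb R^d)$ and a strictly increasing, left-continuous *profile* $g:[-a,a]\to[1/\Lambda,\Lambda]$ such that, with $U_a:=\{|\varphi|\le a\}$:

1. $f=g\circ\varphi$ on $U_a$, $f\ge g(a)$ on $\{\varphi>a\}$, and $f\le g(-a)$ on $\{\varphi<-a\}$;
2. $\{\varphi\ge-a\}\subset\Omega$, and $1/\Lambda\le\|\nabla\varphi\|\le\Lambda$ on $U_a$;
3. for some $v$, we have $\lambda\{\varphi\ge t\}=v-t$ whenever $|t|\le a$.

The target is $\mathcal L:=\{\varphi\ge0\}$. Put $c:=g(0)$ and $\tau:=1-P(\mathcal L)$. Then $\mathcal L=\mathcal L(c)$ and $c=f_\tau$, so the two problems have the same target.

**Assumption D2.** For some $s>1$ and $\alpha\ge1$:

1. $\|\varphi\|_{C^s}\le L$;
2. $g(t+u)-g(t)\ge\kappa u^\alpha$ whenever $-a\le t\le t+u\le a$.

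Part 3 of D1 is only a normalization (Lemma B.2). It makes $\varphi$ intrinsic, since $v-\varphi(x)=\lambda\{f\ge f(x)\}$ when $|\varphi(x)|<a$. Thus $f=g\circ\varphi$ is the factorization of $f$ through its decreasing rearrangement (Ryff, 1970), and smoothness is asked only of the volume rank of a point. The set $\mathcal L$ may have several components, and $g$ may jump on a dense set. After rescaling, every density satisfying the HDR assumptions of Doss and Weng satisfies D1 and D2 with $s=2$, $\alpha=1$ and suitable constants.

Part 2 of D2 is a margin condition as in Polonik (1995), imposed at all nearby levels. It gives $\lambda\{x\in U_a:y\le f(x)\le y+u\}\le(u/\kappa)^{1/\alpha}$. It cannot hold with $\alpha<1$, because $g$ is bounded. Values $\alpha>1$ allow $\nabla f$ to vanish on the boundary of $\mathcal L$.

The last assumption is used only for the negative result on KDE's. It permits signed kernels of any order.

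**Assumption K.** The kernel $K$ is bounded and compactly supported, with $\int K=1$ and $\int zK(z)\,dz=0$.

### 2.3 Minimax rates

Let $\mathcal F(s,\alpha)$ be the class of pairs $(f,\mathcal L)$ satisfying D1 and D2. Define $\mathcal R_n^{\rm LS}$ and $\mathcal R_n^{\rm HDR}$ as
$$\inf_{\hat{\mathcal L}}\ \sup_{\mathcal F(s,\alpha)}\mathbb E\,P(\mathcal L\,\Delta\,\hat{\mathcal L}),$$
where $\hat{\mathcal L}$ is a function of $(X_1,\dots,X_n,c)$ in the first case and of $(X_1,\dots,X_n,\tau)$ in the second. Put
$$\rho_n:=n^{-s/(2s+d+2\alpha-2)}.$$
The upper bounds below hold for all $\Lambda,a,\kappa,L$. For the lower bounds we assume that $\Lambda$ and $L$ are large enough and that $a$ and $\kappa$ are small enough, depending only on $d,s,\alpha$.

**Theorem 2.1.** For $d\ge2$, $s>1$ and $\alpha\ge1$,
$$\rho_n+n^{-1/(2\alpha+1)}\ \lesssim\ \mathcal R_n^{\rm LS}\ \lesssim\ \rho_n\sqrt{\log n}+n^{-1/(2\alpha+1)}.$$

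The next theorem is our main result.

**Theorem 2.2.** For $d\ge2$, $s>1$ and $\alpha\ge1$,
$$\mathcal R_n^{\rm HDR}\asymp\rho_n .$$
The estimator of Section 3, which uses only $\tau$, $\Lambda$ and $p$, attains this rate for all $s\in(1,p+1]$, all $\alpha\ge1$, and all $a,\kappa,L$. The lower bound holds even if $g$, $c$ and $\tau$ are all known.

**Corollary 2.3.** We always have $\mathcal R_n^{\rm HDR}\lesssim\mathcal R_n^{\rm LS}$. The ratio $\mathcal R_n^{\rm HDR}/\mathcal R_n^{\rm LS}$ tends to zero polynomially if and only if
$$s>1+\frac{d-1}{2\alpha-1},$$
and in that case $\mathcal R_n^{\rm LS}\asymp n^{-1/(2\alpha+1)}$. For $\alpha=1$ the condition is $s>d$.

The corollary follows by comparing exponents. The gain cannot be obtained by tuning a KDE.

**Theorem 2.4.** Let Assumption K hold, and let $H=H_n\to0$ be any deterministic sequence of symmetric positive definite matrices. Let $\hat c$ be any threshold, possibly depending on the data and on $(f,\mathcal L)$. Then for every $s>1$,
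$$\sup_{\mathcal F(s,1)}\mathbb E\,P\big(\mathcal L\,\Delta\,\{\hat f_{n,H}\ge\hat c\}\big)\gtrsim n^{-1/(d+2)}.$$

**Remark 2.5.** The separation also occurs among twice differentiable densities. If $\alpha=1$ and $g$ is required to have a bounded second derivative, the LS risk is still at least of order $n^{-2/5}$ (Appendix A.3). The HDR risk is polynomially smaller once $s>2d$.

## 3 Estimation and bandwidth selection methodology

The procedure never estimates the level $f_\tau$. To decide which of two points has the higher density, it fits a stack of polynomial surfaces around each point, so that $f$ is nearly constant along corresponding surfaces of the two stacks. All contours within distance of order $h$ contribute to this fit. The roughness of $g$ creates no bias, because both stacks average the same values of $g$. We then count the comparisons that each point loses, as in the Borda rule (see Shah and Wainwright, 2018), and cut the resulting order at an empirical quantile, in the manner of Hyndman (1996).

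Let $P_n$ and $P_n'$ be the empirical measures of the two halves of the sample. Set
$$b:=\frac1{2\Lambda\sqrt d},\qquad B:=\frac5{b^2},\qquad m:=\Big\lceil\frac{16dp^2\Lambda}b\Big\rceil,\qquad M:=\frac mb+B(p+1)^d,$$
and $\sigma_h:=(nh^d)^{-1/2}$. Bandwidths $h$ range over the set $\mathcal H$ of powers of $2$ in $[n^{-1/(d+2)}\log n,\ (\log n)^{-2}]$. Target accuracies $\delta$ range over the set $\mathcal D$ of powers of $2$ in $[n^{-1/2}\log n,\ 1]$. A *pixel* is a dyadic cube whose side is the largest power of $2$ not exceeding $1/n$. Ties are broken by fixed orderings.

Write points of $I:=[-1,1]^d$ as $(\zeta,\theta)$ with $\theta\in[-1,1]$. Divide $I$ into $m^d$ equal cubes, called *boxes*. Boxes with the same $\theta$-interval form a *layer*. Let $\Psi$ be the finite set of polynomials $\psi$ of degree at most $p$, with coefficients in $n^{-1}\mathbb Z\cap[-B,B]$, such that $\partial_\theta\psi\ge1/B$ on $I$.

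Take a point $x$, a direction $\nu\in\{\pm e_1,\dots,\pm e_d\}$, a box $S$, and a function $\psi$ that differs by a constant from a member of $\Psi$. Identify $\nu^\perp$ with $\mathbb R^{d-1}$ through the remaining coordinates. The map $(\zeta,\theta)\mapsto x+h(\zeta+\psi(\zeta,\theta)\nu)$ is injective. Let $k_{x,\nu,\psi,S}$ equal $\{h^d\lambda(S)\partial_\theta\psi(\zeta,\theta)\}^{-1}$ at the image of $(\zeta,\theta)\in S$, and zero off the image of $S$. By a change of variables,
$$Pk_{x,\nu,\psi,S}=\frac1{\lambda(S)}\int_Sf\big(x+h(\zeta+\psi(\zeta,\theta)\nu)\big)\,d\zeta\,d\theta.\tag{1}$$
Thus $P_nk_{x,\nu,\psi,S}$ is a KDE with a curved kernel. The algorithm has six steps.

1. *Pilot.* For $h\in\mathcal H$, let $w$ be the largest power of $2$ not exceeding $h/\log n$. Form the histogram $\tilde f$ of $P_n$ on the dyadic cubes of side $w$ in $\Omega$, and sort the cubes by decreasing height. Let $\tilde R=jw^d$ on the $j$th cube, and let $\tilde F(u)$ be the height of that cube for $(j-1)w^d<u\le jw^d$. Define
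$$\tilde v:=\min\{u:P_n(\tilde R\le u)\ge1-\tau\},\qquad\tilde\varphi:=\tilde v-\tilde R,\qquad\tilde g(t):=\tilde F(\tilde v-t),$$
$$\hat\omega_h:=\inf_{|t|\le Mh}\{\tilde g(t+h/M)-\tilde g(t)\},$$
with $\hat\omega_h:=0$ if this is undefined, and $\tilde\varphi:=-\infty$ off $\Omega$. Call $h$ *certified* if $\hat\omega_h\ge\sigma_h(\log n)^d$.

2. *Band and directions.* For certified $h$, put $Z:=\{|\tilde\varphi|\le2h\}$ and $Z_+:=\{\tilde\varphi>2h\}$. For $x\in Z$, let $\nu_x$ maximize $\tilde\varphi(x+4h\nu/b)$ over the $2d$ directions. For $\delta>h$, set $\hat{\mathcal L}_{h,\delta}:=Z_+$. For $\delta\le h$, set $\varepsilon:=\delta/h$ and carry out Steps 3–5.

3. *Comparison.* For pixel centers $x_1,x_2\in Z$, write $\hat\mu_i(\psi,S):=P_nk_{x_i,\nu_{x_i},\psi,S}$. Call $(\psi_1,\psi_2)\in\Psi^2$ *admissible* if $\psi_2(0,\theta)\equiv\theta$. Let $(\hat\psi_1,\hat\psi_2)$ minimize, over admissible pairs,
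$$\hat D(\psi_1,\psi_2):=\max\big\{\hat\mu_i(\psi_i-\varepsilon,S)-\hat\mu_j(\psi_j+\varepsilon,S')\big\}.$$
The maximum is over $i,j\in\{1,2\}$ and over boxes $S,S'$ in a common layer. Declare $x_2\succ x_1$ if $\hat\psi_1(0,0)>0$. Other points of $Z$ are compared through their pixel centers.

4. *Ranking.* Put $\hat R(x):=\lambda\{y\in Z:y\succ x\}$. Add the pixels of $Z$ to $Z_+$ in increasing order of $\hat R$. This gives a chain $Z_+=\mathcal A_0\subset\mathcal A_1\subset\cdots$ ending at $Z_+\cup Z$.

5. *Calibration.* Let $\hat{\mathcal L}_{h,\delta}$ be the member of the chain that minimizes $|P_n'(\mathcal A_j)-(1-\tau)|$.

6. *Selection.* Call $\delta\in\mathcal D$ *available* if some certified $h$ satisfies $h\sigma_h/\hat\omega_h\le\delta$. Let $h(\delta)$ be the smallest such $h$, and put $\hat{\mathcal L}_\delta:=\hat{\mathcal L}_{h(\delta),\delta}$. Let $\hat\delta$ be the smallest available $\delta$ such that
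$$\lambda(\hat{\mathcal L}_\delta\,\Delta\,\hat{\mathcal L}_{\delta'})\le2C_*\delta'\quad\text{for all }\delta'\in\mathcal D\text{ with }\delta'\ge\delta,$$
where $C_*=C_*(d,p,\Lambda)$ is the constant in (7). Return $\hat{\mathcal L}:=\hat{\mathcal L}_{\hat\delta}$, or $\Omega$ if no $\delta$ is available.

Step 6 is Lepski's (1991) method, indexed by accuracy instead of bandwidth. The statistic $\hat\omega_h$ plays a role like that of the vernier of Singh, Scott and Nowak (2009). It tracks the steepness of the profile at scale $h$,
$$\omega(h):=\inf_{|t|\le2Mh}\{g(t+h/(2M))-g(t)\}.$$
The selector satisfies an oracle inequality that needs no margin condition.

**Theorem 3.1.** Let D1 hold, and let $\|\varphi\|_{C^s}\le L$ for some $s\in(1,p+1]$. For large $n$, with probability at least $1-1/n$,
$$\lambda(\mathcal L\,\Delta\,\hat{\mathcal L})\ \lesssim\ h^s+\frac{h}{\omega(h)\sqrt{nh^d}}+\frac{\log n}{\sqrt n}$$
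for every $h\in\mathcal H$ with $\omega(h)\ge2\sigma_h(\log n)^d$. Neither the constant nor the required sample size depends on $g$.

**Remark 3.2.** The shifts $\pm\varepsilon$ in Step 3 are what allow arbitrary $g$. If $g$ is steep or jumps, a small error in a fitted surface can change (1) greatly. The shifts give that change a known sign, so its size never has to be bounded.

## 4 Discussion

For HDR estimation, smoothness of the contours yields the same rate as smoothness of the density, and knowing the profile does not improve the minimax rate. For LS estimation the profile imposes a separate, one-dimensional limit. Several questions remain.

(A) *The logarithm for level sets.* When $s\le1+(d-1)/(2\alpha-1)$, the bounds of Theorem 2.1 differ by a factor $\sqrt{\log n}$. We do not know whether it is needed. It affects neither Theorem 2.2 nor Corollary 2.3.

(B) *Implementation.* For fixed $d$ and $p$, the procedure evaluates polynomially many kernel averages. The exponent and the constants are large, however, and $\Lambda$ must be supplied. We make no claim about practical performance.

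(C) *Changes of topology.* Our assumptions let $\nabla f$ vanish through flatness of $g$, but they exclude critical points of $\varphi$. Levels at which components merge would require a different local model.

## Appendix A. Proof of main results

Throughout, $n$ is large. We use two consequences of D1 without comment. First, the truncation of $\varphi$ to $[-a,a]$ is $\Lambda$-Lipschitz. Second, for $|t|\le a$ we have $f\ge g(t)$ on $\{\varphi\ge t\}$ and $f\le g(t)$ on $\{\varphi\le t\}$.

### A.1 Proof of Theorem 3.1

Let $\mathcal Q_h$ be the set of dyadic cubes of side $h$ that meet $\{|\varphi|\le3h\}$. They lie in $\{|\varphi|\le Ch\}$, so $|\mathcal Q_h|\le Ch^{1-d}$. The first lemma contains all the probability needed.

**Lemma A.1.** With probability at least $1-1/n$, the following hold for all $h\in\mathcal H$ and all $\delta\in\mathcal D$ with $\delta\le h$.

(a) $\|\tilde f-\mathbb E\tilde f\|_\infty\le N_h:=C\sigma_h(\log n)^{(d+1)/2}$.

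(b) There are numbers $\xi_Q\ge1$, $Q\in\mathcal Q_h$, with
$$h^{d-1}\sum_Q\xi_Q\le C\qquad\text{and}\qquad\max_Q\xi_Q\le C\sqrt{\log n},$$
such that $|(P_n-P)k_{x,\nu,\psi\pm\varepsilon,S}|\le\sigma_h\xi_Q$ for all pixel centers $x\in Q$, all $\psi\in\Psi$, and all $\nu$ and $S$.

(c) If $h$ is certified, then $\max_j|(P_n'-P)(\mathcal A_j)|\le\delta$.

We work on this event, and write $\xi(x):=\xi_Q$ for $x\in Q$.

**Lemma A.2.** For all $h\in\mathcal H$ we have $\hat\omega_h\ge\omega(h)-2N_h$. If $h$ is certified, then
$$g(t+2h/M)-g(t)\ge\hat\omega_h/2\quad\text{for }|t|\le(M-1)h,\tag{2}$$
$$\{|\varphi|\le h\}\subset Z\subset\{|\varphi|\le3h\},\qquad Z_+\subset\mathcal L\subset Z_+\cup Z,\tag{3}$$
$$b\le\partial_{\nu_x}\varphi(y)\le\Lambda\quad\text{for }x\in Z,\ \|y-x\|\le\sqrt h.\tag{4}$$

Fix a certified $h$, an accuracy $\delta\le h$, and pixel centers $x_1,x_2\in Z$. Put
$$\varphi_i(\zeta,u):=\varphi\big(x_i+h(\zeta+u\nu_{x_i})\big),\qquad T(\theta):=\varphi_2(0,\theta).$$
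By (4), $bh\le\partial_u\varphi_i\le\Lambda h$ on any fixed bounded set. The true contours are described by the functions $u_i$ on $I$ that solve
$$\varphi_i(\zeta,u_i(\zeta,\theta))=T(\theta).$$
Let $D$ be defined as $\hat D$ is, with $P$ in place of $P_n$.

**Lemma A.3.** The functions $u_i$ exist. There is $L_1=L_1(d,s,L,\Lambda)$ such that, if $\delta\ge L_1h^s$, some admissible pair satisfies $\sup_I|\psi_i^0-u_i|\le\varepsilon$ for $i=1,2$. For this pair, $D(\psi_1^0,\psi_2^0)\le0$.

The next lemma is the key step. It shows that an incorrect pair has a large value of $D$, whatever the shape of $g$.

**Lemma A.4.** If $\delta\ge L_1h^s$, every admissible pair satisfies
$$\max_i\sup_I|\psi_i-\psi_i^0|\le\max\Big\{\frac{16\Lambda\varepsilon}b,\ \frac{D(\psi_1,\psi_2)}{\hat\omega_h}\Big\}.$$

Suppose now that $\delta\ge\max\{L_1h^s,\ h\sigma_h/\hat\omega_h\}$.

*Comparisons.* By Lemma A.1(b), $|\hat D-D|\le2\sigma_h(\xi(x_1)+\xi(x_2))$. Since the fitted pair minimizes $\hat D$, Lemma A.3 gives $D(\hat\psi_1,\hat\psi_2)\le4\sigma_h(\xi(x_1)+\xi(x_2))$. Lemma A.4 then yields
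$$h\,|\hat\psi_1(0,0)-u_1(0,0)|\le C\delta\,(\xi(x_1)+\xi(x_2)).$$
The difference $\varphi(x_2)-\varphi(x_1)=\varphi_1(0,u_1(0,0))-\varphi_1(0,0)$ has the sign of $u_1(0,0)$, and its modulus is at most $\Lambda h|u_1(0,0)|$. Passing to pixel centers changes $\varphi$ by at most $C/n\le\delta$. Hence, for all $x,y\in Z$, the statements $y\succ x$ and $\varphi(y)>\varphi(x)$ are equivalent unless
$$|\varphi(y)-\varphi(x)|\le C\delta\,(\xi(x)+\xi(y)).$$

*Ranks.* By (4) and Fubini's theorem, every $Q\in\mathcal Q_h$ that meets $Z$ satisfies
$$\lambda\{y\in Q:|\varphi(y)-t|\le u\}\le2uh^{d-1}/b\qquad(t\in\mathbb R,\ u>0).\tag{5}$$
Let $R(x):=\lambda\{y\in Z:\varphi(y)>\varphi(x)\}$. Summing (5) over $Q$ gives, for $x\in Z$,
$$|\hat R(x)-R(x)|\le C\delta h^{d-1}\sum_Q(\xi(x)+\xi_Q)\le C\delta\,\xi(x).\tag{6}$$
Put $v_0:=\lambda(Z\cap\mathcal L)$. By (3) and part 3 of D1, for $x\in Z$ the number $v_0-R(x)$ has the sign of $\varphi(x)$, and its modulus is at least $\min\{|\varphi(x)|,h\}\ge|\varphi(x)|/3$.

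The set $\mathcal A_*:=Z_+\cup\{x\in Z:\hat R(x)\le v_0\}$ belongs to the chain. By (3) and (6),
$$\mathcal A_*\,\Delta\,\mathcal L\subset\{x\in Z:|\varphi(x)|\le C\delta\,\xi(x)\}.$$
Summing (5) once more gives $\lambda(\mathcal A_*\Delta\mathcal L)\le C\delta$.

*Calibration.* By Lemma A.1(c),
$$|P(\hat{\mathcal L}_{h,\delta})-(1-\tau)|\le|P(\mathcal A_*)-(1-\tau)|+2\delta\le C\delta.$$
The sets $\hat{\mathcal L}_{h,\delta}$ and $\mathcal A_*$ are nested, and they differ only within $Z$, where $f\ge1/\Lambda$. Their symmetric difference therefore has volume at most $C\delta$. We conclude that, for some $C_*=C_*(d,p,\Lambda)\ge6$,
$$\lambda(\hat{\mathcal L}_{h,\delta}\,\Delta\,\mathcal L)\le C_*\delta\quad\text{if $h$ is certified and }\delta\ge\max\{L_1h^s,\ h\sigma_h/\hat\omega_h\}.\tag{7}$$
This also holds for $\delta>h$, because $\lambda(Z)\le6h$.

*Selection.* Let $h$ be as in the theorem. Since $N_h=o(\sigma_h(\log n)^d)$, Lemma A.2 gives $\hat\omega_h\ge\omega(h)/2$, so $h$ is certified. Let $\delta_*$ be the smallest element of $\mathcal D$ that is at least $\max\{L_1h^s,\ 2h\sigma_h/\omega(h)\}$.

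Every $\delta\ge\delta_*$ is available and has $h(\delta)\le h$. So (7) gives $\lambda(\hat{\mathcal L}_\delta\Delta\mathcal L)\le C_*\delta$ for all such $\delta$. By the triangle inequality, $\delta_*$ passes the test in Step 6. Hence $\hat\delta\le\delta_*$, and
$$\lambda(\hat{\mathcal L}\,\Delta\,\mathcal L)\le\lambda(\hat{\mathcal L}_{\hat\delta}\,\Delta\,\hat{\mathcal L}_{\delta_*})+\lambda(\hat{\mathcal L}_{\delta_*}\,\Delta\,\mathcal L)\le3C_*\delta_*.\qquad\square$$

### A.2 Proof of Theorem 2.2

*Upper bound.* Since $2s+d+2\alpha-2>d+2$, there is $h_*\in\mathcal H$ with $h_*\asymp n^{-1/(2s+d+2\alpha-2)}$. We have $\omega(h_*)\gtrsim h_*^\alpha$ and $\sigma_{h_*}\asymp h_*^{s+\alpha-1}$. As $s>1$, Theorem 3.1 applies at $h_*$, and its bound is of order $h_*^s\asymp\rho_n$. Finally, $P\le\Lambda\lambda$, and the exceptional event contributes at most $1/n$ to the risk.

*Lower bound.* All our lower bounds use the function $\varphi_0$ of Lemma B.3. Let $g:[-1,1]\to[1/4,3/4]$ be increasing and let $|\varphi|\le1$. Write $f[g,\varphi]$ for the density that equals $g\circ\varphi$ on $\Omega$, is constant on $[1,5)\times[0,1)^{d-1}$, and vanishes elsewhere. The constant lies in $[1/16,3/16]$, so part 1 of D1 holds. Let $G(t):=\operatorname{sgn}(t)|t|^\alpha$, which satisfies $G(t+u)-G(t)\ge2^{1-\alpha}u^\alpha$. Below, $\kappa_0$ and $c_0$ are small positive constants, and $\chi:[0,\infty)\to[0,1]$ is smooth, with $\chi=1$ on $[0,1/2]$ and $\chi=0$ on $[3/4,\infty)$.

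Take $g:=1/2+\kappa_0G$ and $h:=c_0n^{-1/(2s+d+2\alpha-2)}$. Choose on the order of $h^{1-d}$ disjoint balls $B_j$ of radius $h$, with centers $z_j$ on the flat piece of $\{\varphi_0=0\}$ around $x_{1d}$. For a binary vector $\eta$, let $\Theta_\eta$ rotate each $x\in B_j$ about $z_j$, in the $(e_1,e_d)$-plane, through the angle
$$\eta_jh^{s-1}\chi(\|x-z_j\|/h).$$
Elsewhere let $\Theta_\eta$ be the identity.

This map rotates each sphere about $z_j$ rigidly, so it preserves $\lambda$. The derivatives of $\Theta_\eta-\mathrm{id}$ of order $l$ are $O(h^{s-l})$. Therefore $\varphi_0\circ\Theta_\eta$ is bounded in $C^s$ and tends to $\varphi_0$ in $C^1$. The densities $f[g,\varphi_0\circ\Theta_\eta]$ thus belong to the class, and they share $g$, $c$ and $\tau$.

Changing one coordinate $\eta_j$ changes the target inside $B_j$ by a set containing a wedge of volume $\gtrsim h^{s-1}h^d$. It changes the density only on $B_j$, and by $O(h^{\alpha-1}h^s)$. The $\chi^2$ divergence is thus $O(h^{2s+d+2\alpha-2})$, which is at most $1/n$ for small $c_0$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the risk below by a multiple of $h^{1-d}h^{s-1+d}\asymp\rho_n$. $\square$

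### A.3 Proof of Theorem 2.1

*Lower bound.* The preceding construction gives the term $\rho_n$. For the other term, let $w:=c_0n^{-1/(2\alpha+1)}$, and let $J(u)$ be $1+2u$ truncated to $[-1,1]$. For $i=0,1$, define
$$g_i(t):=\tfrac12+\kappa_0\big\{G(t)+G(t-w)+w^\alpha J(t/w-2i)\big\}.$$
Then $g_i(iw)=1/2$. The density $f[g_i,\varphi_0]$ belongs to the class, with contour function $\varphi_0-iw$ and level $c=1/2$. The two targets differ by a subset of $\Omega$ of volume $w$.

The difference $g_0-g_1$ is supported in $[-w,2w]$ and is bounded by $2\kappa_0w^\alpha$. The constant values off $\Omega$ therefore differ by $O(w^{\alpha+1})$. The $\chi^2$ divergence is $O(w^{2\alpha+1})$, hence at most $1/n$, and Le Cam's two-point bound gives a risk $\gtrsim w$.

For Remark 2.5, use instead $g_0(t):=1/2+\kappa_0t$ and $g_1(t):=g_0(t)-\kappa_0w\chi(|t|/\sqrt w)$. Then $g_1(w)=1/2$, $g_1'\ge\kappa_0/2$, and $g_1''$ is bounded. The divergence is $O(w^{5/2})$, so we may take $w\asymp n^{-2/5}$.

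*Upper bound.* Take $p\ge s-1$ and $h=h_*$, and let $\delta=\delta_*\asymp\rho_n$ be as in A.1, with $\omega(h)$ replaced by its lower bound $\kappa(h/2M)^\alpha$. Run Steps 1–4 with $\tilde v:=\lambda\{\tilde f\ge c\}$. By (8) below and D2,
$$|\tilde v-v|\le(2N_h/\kappa)^{1/\alpha}+Ch/\log n=o(h).$$
This is the only property of $\tilde v$ used in proving Lemma A.2. Hence (3) and (6) remain valid on the event where Lemma A.1(a) and (b) hold. That event depends only on the first half of the sample, on which we now condition.

By (6), $|\hat R-R|\le\delta':=C\delta\sqrt{\log n}$ on $Z$. The chain members
$$\mathcal A_-:=Z_+\cup\{\hat R<v_0-\delta'\},\qquad\mathcal A_+:=Z_+\cup\{\hat R\le v_0+\delta'\}$$
satisfy $\mathcal A_-\subset\mathcal L\subset\mathcal A_+$ and $\mathcal A_+\setminus\mathcal A_-\subset\{|\varphi|\le6\delta'\}$. Let $\hat{\mathcal A}$ maximize the empirical excess mass $P_n'(\mathcal A_j)-c\lambda(\mathcal A_j)$.

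Put $W:=\hat{\mathcal A}\setminus\mathcal A_+$ and $u:=\lambda(W)$. We have $f\le c$ on $W$, and at least half of $W$ lies in $\{\varphi\le-u/2\}$. Optimality of $\hat{\mathcal A}$ therefore gives
$$(P_n'-P)(W)\ge cu-P(W)\ge\kappa(u/2)^{1+\alpha}.$$
The sets $\mathcal A_j\setminus\mathcal A_+$ of volume less than $2t$ are nested. Theorem B.1(i) and Chebyshev's inequality show that $t\le u<2t$ has probability $\lesssim1/(nt^{2\alpha+1})$. Summing over dyadic $t\ge n^{-1/(2\alpha+1)}$ gives $\mathbb Eu\lesssim n^{-1/(2\alpha+1)}$. The same argument bounds $\lambda(\mathcal A_-\setminus\hat{\mathcal A})$. Adding $\lambda(\mathcal A_+\setminus\mathcal A_-)\le12\delta'$ completes the proof. $\square$

### A.4 Proof of Theorem 2.4

Let $h^2=H_{jj}$ be the largest diagonal entry of $H$. Then $|H|^{1/2}\le h^d$, and $u:=H^{1/2}e_j/h$ is a unit vector. Let $\check K(y):=\int K(z)e^{-\mathrm iy\cdot z}dz$.

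By continuity and the Riemann–Lebesgue lemma, there is an integer $N=N(K)$ such that $|\check K-1|\le1/4$ when $\|y\|\le2^{-N}$, and $|\check K|\le1/4$ when $\|y\|\ge2^N$. By telescoping, there are $q\in[2^{-N},2^N]$ and a phase $\vartheta$ with
$$\operatorname{Re}\,e^{\mathrm i\vartheta}\{\check K(2qu)-\check K(qu)\}\ge1/(4N).$$
With $A_0$ from Lemma B.3, take $f:=f[g,\varphi_0]$, where
$$g(t):=\tfrac12+\kappa_0\Big\{2t+\frac{A_0h}q\cos\Big(\frac{qt}{A_0h}+\vartheta\Big)\Big\}.$$
Since $g'\ge\kappa_0$, this density belongs to $\mathcal F(s,1)$.

For $r\in\{1,2\}$ and $x$ in a fixed neighborhood of $x_{rj}$, at height $w:=e_j\cdot(x-x_{rj})$,
$$\mathbb E\hat f_{n,H}(x)=\tfrac12+\kappa_0\Big\{2rA_0w+\frac{A_0h}q\operatorname{Re}\,e^{\mathrm i(\vartheta+rqw/h)}\check K(rqu)\Big\}.$$
This is Lipschitz in $w$, uniformly in $H$. Pair each $x$ at height $w>0$ near $x_{1j}$ with the point $y$ near $x_{2j}$ that has the same tangential offset and height $-w$. Then $x\in\mathcal L$ and $y\notin\mathcal L$. The difference $Y:=\hat f_{n,H}(x)-\hat f_{n,H}(y)$ satisfies $\mathbb EY\le c_1w-c_2h$ for fixed $c_1,c_2>0$. If $Y\le0$, then $x$ or $y$ is misclassified, whatever the threshold.

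Put $\sigma:=(n|H|^{1/2})^{-1/2}$. The summands of $Y$ have variance of order $|H|^{-1/2}$ and third absolute moment $O(|H|^{-1})$. Hence $\operatorname{Var}Y\asymp\sigma^2$, and the Berry–Esseen error is $O(\sigma)$. Choose $\sigma_0$ so that this error is at most $1/4$ when $\sigma\le\sigma_0$.

Let $0<w\le c_0n^{-1/(d+2)}$. Since $h+\sigma\ge h+(nh^d)^{-1/2}\ge n^{-1/(d+2)}$, we have $\mathbb EY\le\frac12(\operatorname{Var}Y)^{1/2}$ for small $c_0$. If $\sigma\le\sigma_0$, it follows that $\mathbb P(Y\le0)\ge0.05$. If $\sigma>\sigma_0$, then with probability bounded away from zero neither kernel window contains an observation, and then $Y=0$. Integrating over the paired points proves the theorem. $\square$

## Appendix B. Additional theorems and proofs

We use three standard inequalities.

**Theorem B.1.** Let $\mathcal K$ be a finite class of functions, let $P_n$ be the empirical measure of $n$ i.i.d. observations, and put $W:=\max_{k\in\mathcal K}|(P_n-P)k|$.

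(i) If $\mathcal K$ is VC-subgraph of index $V$ with envelope $F$, then $\mathbb EW^2\le C_VPF^2/n$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

(ii) If $|k|\le F_0$ and $Pk^2\le\sigma^2$ on $\mathcal K$, then with probability at least $1-e^{-t}$,
$$W\le2\mathbb EW+C\big(\sigma\sqrt{t/n}+F_0t/n\big),$$
where $C$ is universal (Talagrand's inequality; Bousquet, 2002).

(iii) If $\mathcal K$ consists of indicators of nested sets, then $\mathbb P(W>t)\le2e^{-2nt^2}$ (Massart, 1990).

**Lemma B.2.** Suppose that $\varphi\in C^s$ satisfies parts 1 and 2 of D1 and has a nonempty zero set. Then some increasing $C^s$ transformation of $\varphi$, fixing zero, satisfies all of D1 with different constants.

*Proof.* Put $V(t):=\lambda\{\varphi\ge t\}$. Cover $\{\varphi=0\}$ by finitely many boxes in which the nearby contours are graphs $z\mapsto u(z,t)$, with $u\in C^s$ by the implicit function theorem. Take a smooth partition of unity. Up to a constant and a sign, each box contributes $\int F(z,u(z,t))\,dz$ to $V(t)$, where $F$ is a vertical antiderivative of the cutoff. Thus $V\in C^s$ near $0$, and $V'(0)<0$ by the coarea formula. Extend $t\mapsto V(0)-V(t)$ from a neighborhood of $0$ to an increasing $C^s$ diffeomorphism of $\mathbb R$, and compose it with $\varphi$. $\square$

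**Lemma B.3.** There is $\varphi_0\in C^\infty(\mathbb R^d)$ with $|\varphi_0|\le1$, equal to a negative constant outside a compact subset of $(0,1)^d$, that satisfies parts 2 and 3 of D1 for some constants. Moreover, there are $A_0>0$ and distinct points $x_{rj}$, for $r\in\{1,2\}$ and $j\le d$, such that
$$\varphi_0(x)=rA_0\,e_j\cdot(x-x_{rj})\quad\text{near }x_{rj}.$$

*Proof.* Place in $(0,1)^d$ a ball and two axis-parallel cubes with smoothly rounded edges, all disjoint. Near the boundary of the $r$th cube, let $\phi$ be $r$ times the signed distance, positive inside. The total volume $V_0(t)$ enclosed by these two contours $\{\phi=t\}$ is smooth near $t=0$.

Choose $A_0>-V_0'(0)$. Near the sphere, define $\phi$ radially so that its contour at $t$ encloses volume $\text{const}-A_0t-V_0(t)$. This is possible because that expression has negative derivative. Extend $\phi$ smoothly, positive inside the three bodies and negative outside, with $|\phi|\le1/A_0$ and constant off a compact subset of $(0,1)^d$. Take $\varphi_0:=A_0\phi$, and let $x_{rj}$ be the center of the face of the $r$th cube with inward normal $e_j$. $\square$

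## Appendix C. Proof of intermediate results

**Proof of Lemma A.1.** There are at most $C(\log n)^2$ pairs $(h,\delta)$, so a failure probability $O(n^{-2})$ for each pair suffices. Part (a) follows from Bernstein's inequality and a union bound over at most $n$ cubes, since $w\asymp h/\log n$ and $nw^d\ge\log n$. Part (c) follows from Theorem B.1(iii), conditionally on the first half of the sample, since $n\delta^2\ge(\log n)^2$.

For (b), let $\mathcal K_Q$ consist of the functions $h^dk_{x,\nu,\psi\pm\varepsilon,S}$ with $x$ a pixel center in $Q$. They are bounded by $C$ and vanish outside a cube $Q^*$ of side $Ch$ concentric with $Q$. Their subgraphs belong to one semialgebraic family determined by $d$ and $p$, and hence to a fixed VC class (Stengle and Yukich, 1989). By Theorem B.1(i), $W_Q:=\max_{\mathcal K_Q}|(P_n-P)k|$ satisfies $\mathbb EW_Q\le Ch^d\sigma_h$.

Put $\xi_Q:=1+W_Q/(h^d\sigma_h)$. Theorem B.1(ii), with $\sigma^2=Ch^d$ and $t=3\log n$, and a union bound give the bound on $\max_Q\xi_Q$.

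The sum $\sum_QW_Q$ is the maximum of $|(P_n-P)k|$ over functions $k=\sum_Q\pm k_Q$ with $k_Q\in\mathcal K_Q$. The cubes $Q^*$ have bounded overlap and total volume at most $Ch$, so $|k|\le C$ and $Pk^2\le Ch$. Also $\mathbb E\sum_QW_Q\le Ch\sigma_h$. Theorem B.1(ii), with $t=h^{1-d}\ge(\log n)^2$, gives
$$\sum_QW_Q\le C(h\sigma_h+h\sigma_h^2)\le Ch\sigma_h.$$
This is the bound on $\sum_Q\xi_Q$. $\square$

**Proof of Lemma A.2.** Write $N:=N_h$ and $w':=\Lambda\sqrt d\,w$. Both are $o(h)$, by the definitions of $\mathcal H$ and $w$. For $|t|\le a/2$ and $x\in\Omega$,
$$\varphi(x)\ge t+w'\ \Rightarrow\ \tilde f(x)\ge g(t)-N,\qquad\varphi(x)\le t-w'\ \Rightarrow\ \tilde f(x)\le g(t)+N.\tag{8}$$

We first locate $\tilde v$. On any union of histogram cubes, $P_n$ and $P$ differ by at most $N$. For $0<t\le a$, a set of volume at most $v-t$ has probability at most $P(\varphi\ge t)\le1-\tau-t/\Lambda$. Hence $\tilde v\ge v-\Lambda N$. Conversely, the cubes meeting $\{\varphi\ge-\Lambda N\}$ have $P_n$-mass at least $1-\tau$ and volume at most $v+\Lambda N+w'$. The same number of highest cubes has at least that mass. Thus $|\tilde v-v|\le\Lambda N+w'=o(h)$.

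Put $e:=|\tilde v-v|+2w'=o(h)$. By (8),
$$\lambda\{\tilde f\ge g(t)-N\}\ge v-t-w',\qquad\lambda\{\tilde f>g(t)+N\}\le v-t+w'.$$
Since $\tilde F$ is the decreasing rearrangement of $\tilde f$, it follows that
$$g(t-e)-N\le\tilde g(t)\le g(t+e)+N\qquad(|t|\le a/4).\tag{9}$$
Because $4e\le h/M$, this gives $\hat\omega_h\ge\omega(h)-2N$.

Now let $h$ be certified, so that $N=o(\hat\omega_h)$, and let $|t|\le(M-1)h$. By (9),
$$g(t+2h/M)-g(t)\ge\tilde g(t+2h/M-e)-\tilde g(t+e)-2N\ge\hat\omega_h/2,$$
which is (2). If $\varphi(x)\ge t+h$, then (8) and (9) give
$$\tilde f(x)\ge\tilde g(t+h-w'-e)-2N\ge\tilde g(t+h/M)-2N>\tilde g(t).$$
Since $\tilde f=\tilde g\circ\tilde\varphi$ with $\tilde g$ nondecreasing, we get $\tilde\varphi(x)>t$. In the same way, $\varphi(x)\le t-h$ implies $\tilde\varphi(x)<t$. Taking $t=\pm2h$ proves (3). Taking $t=\varphi(x)\pm h$ shows that $|\tilde\varphi-\varphi|<h$ wherever $|\varphi|\le(M-2)h$.

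Finally, let $x\in Z$. The ball of radius $\sqrt h$ about $x$ lies in $U_a$, and $\nabla\varphi$ varies by $o(1)$ on it. At each of the points $x+4h\nu/b$ we have $|\varphi|\le(3+4\Lambda/b)h\le(M-2)h$, so $|\tilde\varphi-\varphi|<h$ there. A first-order expansion gives
$$\partial_{\nu_x}\varphi(x)\ge\max_\nu\partial_\nu\varphi(x)-b/2-o(1)\ge3b/2-o(1),$$
and (4) follows. $\square$

**Proof of Lemma A.3.** By (3), $|T(\theta)-\varphi_i(\zeta,0)|\le(6+\Lambda+\Lambda\sqrt d)h\le4h/b$ on $I$. So $u_i$ exists, with $|u_i|\le4/b^2$ and $u_2(0,\theta)=\theta$. Implicit differentiation shows that the first derivatives of $u_i$ are bounded by $\Lambda/b$, and that $\partial_\theta u_i\ge b/\Lambda$.

Write $u_i(\zeta,\theta)=h^{-1}\bar u_i(h\zeta,h\theta)$. Then $\bar u_i$ solves
$$\varphi\big(x_i+z+\bar u_i(z,t)\nu_{x_i}\big)=\varphi(x_2+t\nu_{x_2}).$$
By (4) and repeated implicit differentiation, its $C^s$ norm is bounded in terms of $d,s,L,\Lambda$. Hence, for a suitable $L_1$, the Taylor polynomial of $u_i$ at $0$ of degree $\lceil s\rceil-1\le p$ is within $L_1h^{s-1}/2\le\varepsilon/2$ of $u_i$. Its coefficients of degree at least two are $O(h)$.

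Round the coefficients to $n^{-1}\mathbb Z$ to obtain $\psi_i^0$. This adds an error $O(1/n)\le\varepsilon/2$ and preserves the identity $\psi_2^0(0,\theta)=\theta$. The bounds above and the choice of $B$ give $\psi_i^0\in\Psi$.

Since $\psi_i^0-\varepsilon\le u_i\le\psi_i^0+\varepsilon$ and $g$ is increasing, the integrand in (1) is at most $g(T(\theta))$ for $\psi_i^0-\varepsilon$, and at least $g(T(\theta))$ for $\psi_j^0+\varepsilon$. The function $g(T(\theta))$ has the same average over all boxes of a layer. Thus $D(\psi_1^0,\psi_2^0)\le0$. $\square$

**Proof of Lemma A.4.** Let $E:=\max_i\sup_I|\psi_i-\psi_i^0|$, so that $E\le2B(p+1)^d$. We may assume that $E\ge16\Lambda\varepsilon/b$. By Markov's polynomial inequality, each $\psi_i-\psi_i^0$ oscillates on a box by at most $2dp^2E/m\le bE/(8\Lambda)$.

Suppose that $\psi_i-\psi_i^0$ takes the value $E$ in a box $S$. Let $S'$ be a box of the same layer that meets $\{\zeta=0\}$, where $\psi_2-\psi_2^0$ vanishes. Then
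$$\psi_i-\varepsilon-u_i\ge\tfrac78E-2\varepsilon\ge\tfrac34E\quad\text{on }S,$$
$$\psi_2+\varepsilon-u_2\le\frac{bE}{8\Lambda}+2\varepsilon\le\frac{bE}{4\Lambda}\quad\text{on }S'.$$
With $q:=bhE/4$, it follows that $\varphi_i(\zeta,\psi_i-\varepsilon)\ge T(\theta)+3q$ on $S$, and that $\varphi_2(\zeta,\psi_2+\varepsilon)\le T(\theta)+q$ on $S'$.

Let $[t_0,t_1]$ be the image under $T$ of the $\theta$-interval of the layer. That interval has length $2/m$, and $bh\le T'\le\Lambda h$. By (1) and the monotonicity of $g$,
$$D(\psi_1,\psi_2)\ge\frac m{2\Lambda h}\int_{t_0}^{t_1}\{g(t+3q)-g(t+q)\}\,dt=\frac m{2\Lambda h}\int_q^{3q}\{g(t_1+u)-g(t_0+u)\}\,du.$$
The equality, which follows by taking an antiderivative of $g$, replaces short increments of $g$ by increments over the length $t_1-t_0\ge2bh/m\ge2h/M$. Also $|t_0+u|\le(3+\Lambda)h+3q\le(M-1)h$. So (2) applies, and
$$D(\psi_1,\psi_2)\ge\frac{mq\,\hat\omega_h}{2\Lambda h}=\frac{mb}{8\Lambda}E\hat\omega_h\ge E\hat\omega_h.$$

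If instead $\psi_i-\psi_i^0$ takes the value $-E$, compare $\psi_2-\varepsilon$ on $S'$ with $\psi_i+\varepsilon$ on $S$. The integrand becomes $g(t-q)-g(t-3q)$, and the same bound follows. $\square$
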